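# Randomized Multilevel Aggregation with a Uniform Convergence Rate for Policy Evaluation

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We give an aggregation–disaggregation method for discounted policy evaluation that obeys the same convergence rate bound on every finite Markov chain. The method uses positive state weights $\mu$ with $\alpha P^{T}\mu\le\mu$, where $P$ is the transition matrix and $\alpha$ is the discount factor. Given such weights, each cycle at least halves the root mean square error in the associated energy norm. No safeguard, reversibility, or mixing assumption is needed. For $n$ states, a cycle takes $O(n^2)$ expected operations in exact arithmetic, the order of one dense successive approximation step. The aggregate groups are drawn at random and kept for a bounded number of steps, after which the iterates are averaged and the groups are redrawn. If the weights are unknown, they can be computed with an expected $O(\log^2(2n/(1-\alpha)))$ cycles. The constants are absolute but large.**

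## I. Introduction

Let a stationary policy be fixed in a discounted Markovian decision problem with states $1,\dots,n$. Denote by $P$ its transition matrix, by $g$ its vector of costs per stage, and by $\alpha\in(0,1)$ the discount factor. The cost vector $J^*$ of the policy solves

$$J=T(J),\qquad T(J)=g+\alpha PJ. \tag{1}$$

Policy iteration requires one such solution for each policy that it generates. Gaussian elimination takes $O(n^3)$ operations. A successive approximation step $J:=T(J)$ takes $O(n^2)$, but the number of steps needed to halve the error may be of order

$$H=1/(1-\alpha).$$

Aggregation methods try to remove this dependence on $H$. They correct $J$ by a vector that is constant on groups of states and is computed from a smaller chain [2], [3]. Bertsekas and Castañon [1] proposed that the groups change during the computation, and formed them from the residual $T(J)-J$. They observed large gains on chains with several weakly coupled classes, without using any knowledge of the classes. Their rate estimates concern special structures, and their convergence proof relies on safeguards that fall back on successive approximation.

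This leaves open whether aggregation can be made fast on *every* chain, at a cost comparable to that of a dense successive approximation step. We show that it can. Call a positive vector $\mu$ *admissible* if

$$\alpha P^{T}\mu\le\mu. \tag{2}$$

Any positive stationary distribution is admissible, and so is the constant vector when $P$ is doubly stochastic. Our results are as follows.

1) Given admissible weights and an integer $q\ge2$, the root mean square error in an energy norm is halved by $O(q)$ aggregation steps with at most $4n/q$ aggregate unknowns. Each is followed by a block successive approximation step with blocks of at most $q^2$ states (Theorem 1).

2) Applying the method recursively gives a cycle that halves this error with $O(n^2)$ expected operations. More precisely, fix $\theta\in(1/2,1)$. If a fraction $\rho$ of the entries of $P$ are nonzero, a cycle costs as much as $O(\rho^{-\theta})$ successive approximation steps, with a constant depending only on $\theta$ (Theorem 2).

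3) Without given weights, (1) can be solved to accuracy $\epsilon\|g\|_\infty$ in the sup-norm with $O(n^2[\log^2(2nH)+\log(1/\epsilon)])$ expected operations (Theorem 3).

Real arithmetic operations, comparisons, and uniform random numbers have unit cost throughout.

Earlier analyses of aggregation depend on the quality of the groups. For fixed groups, Mandel and Sekerka [4] and Earle and Van Koten [5] proved local convergence, and [5] bounds the rate by how well the groups represent the slow eigenvectors. Horton and Leutenegger [6] proposed a multilevel method for Markov chains and studied it experimentally. Napov and Notay [7] obtained a guaranteed multilevel rate for symmetric diagonally dominant M-matrices, with a cost bound that depends on how much coarsening is achieved. Notay [8] gave two-level estimates for nonsymmetric matrices. We bound the rate and the coarsening together, for arbitrary transition probabilities.

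A different line of work solves (1) in nearly linear time by sparsification and approximate elimination [10]–[13]. Those algorithms have better bounds than ours when $P$ is sparse. For dense problems with given weights, their bounds, with preprocessing included, contain powers of $\log n$ that are absent from 2). Our method does not sparsify: every smaller problem is an exact aggregate of the original one.

Two facts drive the analysis. First, *averaging the iterates obtained with one set of groups gives an error bound in a norm that does not depend on the groups*. This allows the groups to change without safeguards, even for a nonreversible chain. Second, *the groups need only approximate the current error, and only in expectation*. Groups formed by a random spanning forest do so with a loss that is linear in the coarsening factor, whereas the size of a dense aggregate matrix falls quadratically.

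Several ingredients are borrowed. Decrease of the distance to the aggregate subspace appears in [4], [5], averaging is standard for monotone equations [14], and repeated coarse iterations are used in [9]. Random forests were proposed for coarsening in [16]. Walks stopped at a random set of states are used in [17], and shortcuts through previously visited states in [17], [18].

Section II introduces the weighted equations. Section III estimates the error for arbitrary groups, and Section IV constructs the random groups. Section V gives the multilevel algorithm. Section VI computes the weights, and Section VII treats the average cost problem.

## II. Weighted Equations and the Error Norm

We first show that the safeguards of [1] cannot simply be dropped.

*Example 1:* Take two hub states, each with $s$ satellite states. A satellite moves to its hub. A hub stays in place with probability $3/4$ and moves to the other hub otherwise. Let $g=0$. Let $J$ equal $x\ne0$ at one hub and $2x$ at its satellites, with the opposite values on the other side. Then $T(J)=(\alpha/2)J$.

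With two groups, the residual rule of [1] separates the two sides. The aggregate chain, formed with uniform weights, changes sides with probability $1/(4s+4)$. The correction on the first side is therefore $-\kappa x$, where

$$\kappa=\frac{(1-\alpha/2)(2s+1)}{(s+1)(1-\alpha)+\alpha/2}.$$

An aggregation step followed by $k\ge1$ successive approximation steps maps $J$ to $(1-\kappa)(\alpha/2)^kJ$. For each fixed $k$, this diverges when $s$ is large and $\alpha$ is near 1.

We will weight the equations so that they describe a balanced flow. A *network* on $\{0,1,\dots,n\}$ is a family of numbers $f_{ij}\ge0$, with $f_{ii}=0$, such that

$$\sum_jf_{ij}=\sum_jf_{ji}\qquad\text{for all }i, \tag{3}$$

and such that the pairs with $f_{ij}+f_{ji}>0$ form a connected graph. An *arc* is a pair $(i,j)$ with $f_{ij}>0$. Every $v\in R^n$ is extended by $v_0=0$, and sums over states include state 0. The matrix $A$ of the network is given by

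$$(Av)_i=\sum_jf_{ij}(v_i-v_j),\qquad i=1,\dots,n.$$

By (3),

$$\|v\|^2:=v^{T}Av=\frac12\sum_{i,j}f_{ij}(v_i-v_j)^2. \tag{4}$$

Connectedness makes $\|\cdot\|$ a norm, which we call the *energy norm*. In particular, $A$ and its principal submatrices are invertible. Reversing all arcs replaces $A$ by $A^T$ and preserves the norm.

Given admissible weights, put $D=\operatorname{diag}(\mu)$ and, for distinct $i,j\ge1$,

$$f_{ij}=\alpha\mu_ip_{ij},\qquad f_{i0}=(1-\alpha)\mu_i,\qquad f_{0i}=\mu_i-\alpha(P^T\mu)_i. \tag{5}$$

This is a network with matrix $A=D(I-\alpha P)$, and (1) becomes $AJ=Dg$. In Sections III–V we consider

$$AJ=b \tag{6}$$

for an arbitrary network, and write $J^*$ for the solution.

## III. Aggregation Error Estimates

A *grouping* consists of the following.

a) A set $R$ of *roots* containing 0, and a map $r$ from states to roots that fixes each root. The sets $r^{-1}(a)$ are the *aggregate groups*.

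b) A partition of each group into *blocks*, with $\{0\}$ a block by itself.

We write $i\sim j$ if $i$ and $j$ are in the same block. Let $m=|R|-1$, and let the columns of the $n\times m$ matrix $W$ be the indicators of the groups with nonzero root. Then $W^TAW$ is the matrix of the *aggregate network* on $R$, whose flow from $a$ to $a'\ne a$ is

$$\sum_{r(i)=a}\ \sum_{r(j)=a'}f_{ij}.$$

This network has no more arcs than the original one, and its energy norm of a vector $y$ is $\|Wy\|$.

Let $M$ be obtained from $A$ by keeping only the entries with $i\sim j$. Starting from $J^0$, we perform for $s=0,\dots,L-1$ the steps

$$\tilde J^s=J^s+Wy^s,\qquad\text{where } W^TAWy^s=W^T(b-AJ^s), \tag{7a}$$

$$\hat J^s=\tilde J^s+M^{-1}(b-A\tilde J^s), \tag{7b}$$

$$J^{s+1}=(\tilde J^s+\hat J^s)/2, \tag{7c}$$

and return

$$\bar J=\frac1L\sum_{s=0}^{L-1}\hat J^s. \tag{8}$$

Step (7a) is the usual aggregation–disaggregation step with weighted averages over the groups; it makes no correction if $m=0$. Step (7b) is block successive approximation: the equations of each block are solved with the values outside the block held fixed.

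Define

$$\Gamma=W(W^TAW)^{-1}W^TA,\qquad S=I-M^{-1}A.$$

Steps (7a) and (7b) multiply the error by $I-\Gamma$ and $S$, respectively. To analyze them, we weight each state by the flow that enters it from other blocks:

$$\langle u,z\rangle=\sum_{j\not\sim i}f_{ji}u_iz_i,\qquad |z|^2=\langle z,z\rangle,\qquad d(z)=\min_y|z-Wy|.$$

Sums of this kind run over ordered pairs. Both $|\cdot|$ and $d$ are seminorms.

*Lemma 1:* For all $z$, and all $w$ in the range of $W$:

a) $w^TAz=\langle w,z-Sz\rangle$;

b) $\|Sz\|^2$ and $|z-Sz|^2$ are both at most $2\langle z,z-Sz\rangle$;

c) $\|Sw\|$ and $|w-Sw|$ are both at most $\sqrt2\,\|w\|$;

d) $\|\Gamma z\|\le\sqrt2\,|z|$.

*Proof:*

a) By (3), the $i$th column of $M$ sums to $\sum_{j:\,j\not\sim i}f_{ji}$. Since $w$ is constant on blocks, $w^TMv=\langle w,v\rangle$ for all $v$. Now use $A=M(I-S)$.

b) Let $u=Sz$. The equation $Mu=(M-A)z$ says that, for each $j\ge1$,

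$$\sum_{i:\,i\sim j}f_{ji}(u_j-u_i)+\sum_{i:\,i\not\sim j}f_{ji}(u_j-z_i)=0.$$

Multiply by $2u_j$ and sum over $j$; the term $j=0$ may be included because $u_0=0$. Using $2x(x-y)=(x-y)^2+x^2-y^2$ and (3), we obtain

$$|z|^2-|u|^2=\Omega:=\sum_{j\sim i}f_{ji}(u_j-u_i)^2+\sum_{j\not\sim i}f_{ji}(u_j-z_i)^2.$$

Hence $2\langle z,z-u\rangle=\Omega+|z-u|^2$, which gives the bound on $|z-u|^2$. For $j\not\sim i$, insert

$$(u_j-u_i)^2\le2(u_j-z_i)^2+2(z_i-u_i)^2$$

in (4). This gives $\|u\|^2\le\Omega+|z-u|^2$.

c) By a), $\langle w,w-Sw\rangle=\|w\|^2$. Apply b).

d) From $w^TMz=\langle w,z\rangle$ and the Cauchy–Schwarz inequality,

$$w^TAz=\sum_{j\not\sim i}f_{ji}(w_i-w_j)z_i\le\sqrt2\,\|w\|\,|z|.$$

For $w=\Gamma z$, the left side equals $\|w\|^2$. Q.E.D.

We next show that each step reduces $d^2$ in proportion to the energy of its output error.

*Lemma 2:* Let $\tilde z=(I-\Gamma)z$, $u=S\tilde z$, and $z'=(\tilde z+u)/2$. Then

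$$d(z')^2\le d(z)^2-\tfrac14\|u\|^2,\qquad |\tilde z-u|\le2d(z). \tag{9}$$

Consequently, with $z^0=J^*-J^0$, iteration (7) satisfies

$$\sum_{s=0}^{L-1}\|J^*-\hat J^s\|^2\le4d(z^0)^2,\qquad \|J^*-\bar J\|^2\le\frac4L\,d(z^0)^2. \tag{10}$$

*Proof:* Choose $w$ in the range of $W$ with $|\tilde z-w|=d(\tilde z)=d(z)$. Since $W^TA\tilde z=0$, Lemma 1a gives $\langle w,\tilde z-u\rangle=0$. By Lemma 1b,

$$\begin{aligned}d(z')^2&\le\big|\tilde z-w-\tfrac12(\tilde z-u)\big|^2\\&=d(z)^2-\langle\tilde z,\tilde z-u\rangle+\tfrac14|\tilde z-u|^2\\&\le d(z)^2-\tfrac12\langle\tilde z,\tilde z-u\rangle.\end{aligned}$$

Both parts of (9) follow from another use of Lemma 1b. Summing over the steps and using the convexity of $\|\cdot\|^2$ gives (10). Q.E.D.

We measure how well a grouping approximates a vector $v$ by

$$\Delta(v)^2=\sum_{j\not\sim i}(f_{ji}+f_{ij})\,(v_i-v_{r(i)})^2. \tag{11}$$

The vector $w$ with $w_i=v_{r(i)}$ lies in the range of $W$, so

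$$d(v)\le|v-w|\le\Delta(v). \tag{12}$$

For the recursion we must also allow inexact solutions of the aggregate problem.

*Lemma 3:* Suppose that in (7a) the exact solution $y^s$ is replaced by $\tilde y^s$. Put $\eta^s=W(y^s-\tilde y^s)$ and $z^s=J^*-J^s$. Then

$$\|J^*-\bar J\|\le\frac2{\sqrt L}\Big(\Delta(z^0)+\sum_{s=0}^{L-1}\|\eta^s\|\Big), \tag{13}$$

$$\|Wy^s\|\le\|z^0\|+3\Delta(z^0)+2\sum_{t<s}\|\eta^t\|. \tag{14}$$

*Proof:* With $\tilde z^s=(I-\Gamma)z^s$, we have

$$J^*-\hat J^s=S(\tilde z^s+\eta^s),\qquad z^{s+1}=\tfrac12(I+S)(\tilde z^s+\eta^s). \tag{15}$$

Since $\eta^t$ lies in the range of $W$, Lemma 1c gives

$$d\big(\tfrac12(I+S)\eta^t\big)\le\tfrac12|\eta^t-S\eta^t|\le\|\eta^t\|/\sqrt2. \tag{16}$$

By linearity, the sequence $(J^*-\hat J^s)_s$ is the sequence of the exact iteration plus one contribution for each $t$. That contribution vanishes before time $t$ and equals $S\eta^t$ at time $t$. Afterwards it is the sequence of the exact iteration started from the error $\frac12(I+S)\eta^t$. By Lemma 1c, (10), and (16), its squared norms sum to at most $4\|\eta^t\|^2$, so its average has norm at most $2\|\eta^t\|/\sqrt L$. Together with (10) and (12), this proves (13).

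For (14), note that $Wy^s=\Gamma z^s$. Let $w_i=z^0_{r(i)}$. Only pairs with $j\not\sim i$ contribute to $\|w\|$, and the triangle inequality over these pairs gives $\|w\|\le\|z^0\|+\Delta(z^0)$. Since $\Gamma w=w$, Lemma 1d and (12) yield

$$\|\Gamma z^0\|\le\|w\|+\sqrt2\,|z^0-w|\le\|z^0\|+3\Delta(z^0).$$

For the later steps, (15) gives

$$\Gamma z^{s+1}=\eta^s-\tfrac12\Gamma(I-S)(\tilde z^s+\eta^s).$$

By Lemma 1c, Lemma 1d, and (9), its norm is at most $2\|\eta^s\|+\sqrt2\,d(z^s)$. Finally, (9) and (16) give $d(z^s)\le d(z^0)+\sum_{t<s}\|\eta^t\|/\sqrt2$. Q.E.D.

## IV. Random Choice of the Aggregate Groups

In view of (13), we want few groups, small blocks, and a small value of $\Delta$ at the unknown error.

Let $c_{ij}=f_{ij}+f_{ji}$ and $c_i=\sum_jc_{ij}$. By *the walk* we mean the reversible chain on $\{0,\dots,n\}$ with transition probabilities $c_{ij}/c_i$.

Given a nonempty set $C$, Wilson's algorithm builds a spanning forest directed toward $C$. Initially the forest consists of the states of $C$. The other states are taken in some order. From each state not yet in the forest, the walk is run until it hits the forest, its loops are erased in the order of their formation, and the remaining path is added. We use the theorem that *the law of the resulting forest does not depend on the order of the states* [15].

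Fix an integer $q\ge2$. The grouping is drawn as follows.

*Step 1 (Seeds):* Let $C$ contain 0, and each other state independently with probability $1/q$.

*Step 2 (Forest):* Draw the forest directed toward $C$. Call $j$ a descendant of $i$ if the path from $j$ to $C$ contains $i$.

*Step 3 (Groups and Blocks):* Let $R$ consist of $C$ and all states with more than $q^2$ descendants. Let $r(i)$ be the first state of $R$ on the path from $i$. Each root is a block by itself. The other blocks are the components that remain when $R$ is deleted from the forest.

*Step 4 (Size Test):* If $m>4n/q$, return to Step 1.

Descendants of a state outside $R$ are also outside $R$. Hence a block other than a root consists of all descendants of its top state, and has at most $q^2$ elements.

To estimate $\Delta$, we need a maximal inequality. For a vector $v$, define

$$\phi(i,C)=E\Big\{\max_{t\le\tau_C}\big(v_{X_t}-v_i\big)^2\ \Big|\ X_0=i\Big\},$$

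where $X_t$ is the walk and $\tau_C\ge0$ is its hitting time of $C$. The next proof uses the forward and backward martingale decomposition of Lyons and Zheng [19].

*Lemma 4:* For every nonempty $C$ and every $v$,

$$\sum_{j\in C}\sum_ic_{ji}\,\phi(i,C)\le64\|v\|^2.$$

*Proof:* Consider paths $(X_0,\dots,X_\tau)$, $\tau\ge1$, with both ends in $C$ and no interior state in $C$. Give such a path the mass

$$c_{X_0X_1}\prod_{t=1}^{\tau-1}\frac{c_{X_tX_{t+1}}}{c_{X_t}}.$$

This defines a finite measure $\nu$ that is invariant under reversal of paths. Given $X_0$ and $X_1$, the rest of the path is the walk stopped at $C$.

For $x\notin C$, the $\nu$-integral $o_x$ of the number of visits to $x$ is the unique solution of

$$o_x=\sum_{j\in C}c_{jx}+\sum_{y\notin C}o_yc_{yx}/c_y,$$

so $o_x=c_x$. Thus each ordered pair $(x,y)$ is traversed with total mass $c_{xy}$. Writing $\delta_t=v_{X_{t+1}}-v_{X_t}$, we get

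$$\int\sum_{t<\tau}\delta_t^2\,d\nu=\sum_{x,y}c_{xy}(v_x-v_y)^2=4\|v\|^2=:V.$$

Let $\beta_x=\sum_y(c_{xy}/c_x)(v_y-v_x)$. For $0\le s<\tau$, put

$$F_s=\sum_{t=1}^s(\delta_t-\beta_{X_t}),\qquad B_s=\sum_{t=1}^s(-\delta_{t-1}-\beta_{X_t}).$$

Given $X_0$ and $X_1$, the stopped sequence $F_s$ is a martingale. Its squared increments have total integral at most $V$. By Doob's inequality, the largest absolute value of $F_s$ has $L^2(\nu)$ norm at most $2\sqrt V$.

Each $B_s$ is a difference of two terms of the corresponding martingale for the reversed path. The largest absolute value of $B_s$ therefore has norm at most $4\sqrt V$. That of $\delta_s$ has norm at most $\sqrt V$. Since

$$2(v_{X_{s+1}}-v_{X_1})=F_s-B_s+\delta_s-\delta_0,$$

we conclude that $\int\max_s(v_{X_{s+1}}-v_{X_1})^2\,d\nu\le16V$. This integral is the sum in the statement. Q.E.D.

*Lemma 5:* Each trial passes the size test with probability at least $1/2$. For every fixed $v$, the accepted grouping satisfies

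$$E\{\Delta(v)^2\}\le128\,q\,\|v\|^2. \tag{17}$$

*Proof:* Let $K$ be the number of distinct states visited by a walk before it hits $C$. The unstopped trajectory is independent of $C$, so

$$\Pr\{K\ge k\}\le(1-1/q)^k. \tag{18}$$

Any given state may be taken first in Wilson's algorithm. Its path therefore contains on average at most $q$ states outside $C$. It follows that the numbers of descendants of the states outside $C$ have expected sum at most $nq$. Step 3 thus adds on average at most $n/q$ roots, and $E\{m\}\le2n/q$. The first assertion follows from Markov's inequality.

Now consider one trial, before the size test. Fix $C$ and distinct states $j,i$. Let $x$ be the first state on the path from $i$ that belongs to $C$ or to the path from $j$. If $x$ comes strictly before $r(i)$, then $x$ is a nonroot state in the block of $i$, and $j$ is a descendant of $x$, so $j\sim i$. Hence, when $j\not\sim i$, the root $r(i)$ lies on the segment from $i$ to $x$.

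Run Wilson's algorithm with $j$ first and $i$ second. This segment is then contained in the trajectory of a walk from $i$ that is stopped no later than its arrival at $C\cup\{j\}$. Therefore

$$E\big\{1_{\{j\not\sim i\}}(v_i-v_{r(i)})^2\ \big|\ C\big\}\le\phi(i,C\cup\{j\}).$$

The set $C\cup\{j\}$ has the law of $C$ conditioned on $j\in C$, an event of probability at least $1/q$. Consequently,

$$E\{\phi(i,C\cup\{j\})\}\le q\,E\{1_{\{j\in C\}}\phi(i,C)\}.$$

Multiply by $c_{ji}$, sum over $j$ and $i$, and apply Lemma 4. This gives $E\{\Delta(v)^2\}\le64q\|v\|^2$. Conditioning on acceptance at most doubles the bound. Q.E.D.

Combining (10), (12), and (17) gives the two-level result.

*Theorem 1:* For any network, initial vector $J^0$, and integer $q\ge2$, the random grouping has $m\le4n/q$ and blocks of at most $q^2$ states. With exact aggregation steps, the output (8) satisfies

$$E\{\|J^*-\bar J\|^2\}\le\frac{512\,q}{L}\,\|J^*-J^0\|^2.$$

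*Example 2:* Let the network be a path with unit flows in both directions, and let $v_i=i$, so that $\|v\|^2=n$. If the groups are intervals of $q$ states, each interior group contributes at least $(q-1)^2$ to $\Delta(v)^2$, wherever its root is placed. A loss of order $q$, as in (17), thus arises even for regular groups on a path.

A direct simulation of the walk may spend an arbitrarily long time in a small, weakly coupled class. The following lemma avoids this.

*Lemma 6:* For fixed $q$ and a network with $N$ arcs, the grouping, the aggregate network, and the inverses of the blocks of $M$ can be computed with $O(N+n\log 2n)$ expected operations.

*Proof:* We first show that it suffices to know the arc by which a walk first enters each state. Let $U$ be the complement of the current forest, and run the walk from $x_0\in U$ until it leaves $U$. Follow first-entrance arcs backward from the last state to $x_0$. The resulting path has the same law as the loop erasure (cf. [20]), as we now verify.

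Let $G_U(x,y)$ be the expected number of visits to $y$, starting from $x$, before leaving $U$. Under either rule, the probability of a path $x_0,\dots,x_k$ is the product of its transition probabilities times $\prod_{t<k}G_{U_t}(x_t,x_t)$. For loop erasure, $U_t=U\setminus\{x_0,\dots,x_{t-1}\}$. For first entrances, $U_t=U\setminus\{x_{t+1},\dots,x_{k-1}\}$.

Let $Z(U)$ be the determinant of the identity minus the walk matrix restricted to $U$. By Cramer's rule, $G_U(x,x)=Z(U\setminus\{x\})/Z(U)$. Both products therefore telescope to $Z(U\setminus\{x_0,\dots,x_{k-1}\})/Z(U)$.

Suppose the current walk has visited a set $Y$ of $k$ states and is at $x$. Its next first-entrance arc is $(y,z)$, with $y\in Y$ and $z\notin Y$, with probability $G_Y(x,y)c_{yz}/c_y$. Store each row of $(c_{ij})$ in index order with its cumulative sums. We draw $y$ by solving a $k\times k$ system. The set $Y$ cuts row $y$ into at most $k+1$ intervals, so we draw $z$ by choosing an interval and bisecting. This takes $O(k^3\log2n)$ operations.

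A whole walk costs $O(K^4\log 2n)$, which has expectation $O(\log2n)$ by (18). There are at most $n$ walks per trial and at most two trials on average. Descendant counts take $O(n)$ operations, as do the inversions of blocks of bounded size. The ordered rows and the aggregate network are obtained by bucket sorting in $O(N+n)$ operations. Q.E.D.

## V. The Multilevel Aggregation Algorithm

Fix $\theta\in(1/2,1)$. Choose an integer $q\ge8$ such that, with

$$L=10^4q,\qquad k=\lceil\log_2(5L)\rceil,$$

we have

$$Lk\le(q/4)^{2\theta}. \tag{19}$$

This is possible because $Lk=O(q\log q)$ and $2\theta>1$. One *cycle* for (6), starting from $J^0$, is defined recursively.

*Step 1 (Regrouping):* Draw a new grouping as in Section IV, independently of all earlier random choices.

*Step 2 (Iteration):* Perform (7) for $s=0,\dots,L-1$. If $m\ge1$, approximate each $y^s$ by $k$ cycles on the aggregate network, starting from zero.

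*Step 3 (Averaging):* Return $\bar J$ as in (8).

The recursion terminates because $m\le4n/q<n$. No step examines the progress of the iteration.

*Theorem 2:* For every network with $n$ unknowns and $N$ arcs, and all $b$ and $J^0$, one cycle satisfies

$$E\{\|J^*-\bar J\|^2\}\le\tfrac14\|J^*-J^0\|^2. \tag{20}$$

Its expected number of operations is

$$O\big(N^{1-\theta}n^{2\theta}\big), \tag{21}$$

with a constant depending only on $\theta$. In particular, this number is $O(n^2)$, and repeated cycles converge to $J^*$ with probability one.

*Proof:* We prove (20) by induction on $n$. Condition on the grouping of Step 1, and let $e_s$ be the conditional root mean square of $\|\eta^s\|$. If $m=0$, all $e_s$ vanish. Otherwise, given the past, the induction hypothesis bounds the root mean square of $\|\eta^s\|$ by $2^{-k}\|Wy^s\|$. By (14) and Minkowski's inequality,

$$e_s\le\frac1{5L}\Big(\|z^0\|+3\Delta(z^0)+2\sum_{t<s}e_t\Big).$$

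All $e_s$ are therefore finite, and summing over $s$ gives

$$\sum_se_s\le\tfrac13\|z^0\|+\Delta(z^0).$$

By (13), the conditional root mean square of $\|J^*-\bar J\|$ is at most $(2/\sqrt L)\big(2\Delta(z^0)+\|z^0\|/3\big)$. Averaging over the grouping and using (17),

$$\big(E\{\|J^*-\bar J\|^2\}\big)^{1/2}\le\frac{2}{100\sqrt q}\Big(2\sqrt{128q}+\frac13\Big)\|z^0\|\le\frac12\|z^0\|.$$

This proves (20). The expected squared errors of successive cycles are summable, which gives convergence with probability one.

For the cost, put $n_\ell=n(4/q)^\ell$. Only levels $\ell$ with $n_\ell\ge1$ occur. A network at level $\ell$ has at most $n_\ell$ unknowns and at most $\min\{N,2n_\ell^2\}$ arcs. By (19), the number of cycles at that level is at most $(Lk)^\ell\le(n/n_\ell)^{2\theta}$.

Apart from the recursive calls, the steps (7) take time linear in the size of the network. With Lemma 6, the expected cost is at most a constant times

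$$n^{2\theta}\sum_{\ell:\,n_\ell\ge1}n_\ell^{-2\theta}\big[\min\{N,2n_\ell^2\}+n_\ell\log2n_\ell\big].$$

Since $\theta<1$, the terms arising from the minimum decrease geometrically on both sides of $n_\ell=\sqrt{N/2}$, and sum to $O(N^{1-\theta})$. Since $2\theta>1$, the other terms sum to $O(1)$. This proves (21). Finally, $N\le2n^2$. Q.E.D.

If $P$ has $\rho n^2$ nonzero entries, the network (5) has at most $3\rho n^2$ arcs. The bound (21) is then $O(\rho^{-\theta})$ times the cost of a successive approximation step, as stated in Section I.

## VI. Computation of the Weights

When admissible weights are not available, we obtain them by raising the discount factor in stages. The reduction of a general chain to a sequence of balanced problems is due to Cohen *et al.* [10]; we give a version suited to (20). We assume $\alpha\ge1/2$. For smaller $\alpha$, successive approximation already halves the error at each step, and weights admissible for the discount factor $1/2$ remain admissible.

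*Theorem 3:* Let $P$ be any stochastic matrix, $\alpha\in[1/2,1)$, and $\epsilon\in(0,1)$.

a) Admissible weights can be computed with an expected $O(\log^2(nH))$ cycles.

b) With these weights, a vector $J$ with $\|J-J^*\|_\infty\le\epsilon\|g\|_\infty$ can be computed with an expected $O(\log(nH/\epsilon))$ further cycles.

The outputs are always correct. If $P$ has $\rho n^2$ nonzero entries, the expected total number of operations is

$$O\big(\rho^{1-\theta}n^2\,[\log^2(nH)+\log(1/\epsilon)]\big).$$

*Proof:*

a) Let $e$ be the vector of ones. Put $B_\sigma=(1+\sigma)I-P$ and $\sigma^*=(1-\alpha)/\alpha\in[1/H,1]$. Say that $\mu$ *fits* $\sigma$ if

$$\|B_\sigma^T\mu-e\|_\infty\le1/2. \tag{22}$$

We have $B_\sigma^{-1}\ge I/(1+\sigma)$ entrywise and $B_\sigma e=\sigma e$. Hence (22) implies

$$\frac1{2(1+\sigma)}\le\mu_i\le\frac{3n}{2\sigma}. \tag{23}$$

It also implies that $\mu$ is admissible for the discount factor $1/(1+\sigma)$.

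The vector $e/(1+2n)$ fits $\sigma=2n$. We show how to pass from $\sigma$ to $\sigma'=\max\{3\sigma/4,\sigma^*\}$. After $O(\log(nH))$ such stages we reach $\sigma^*$.

Suppose $\mu$ fits $\sigma$, and let $D=\operatorname{diag}(\mu)$. By (5) and reversal of arcs, $A=B_\sigma^TD$ is the matrix of a network with at most $3\rho n^2$ arcs. By (4), its norm satisfies

$$\frac\sigma2\,v^TDv\le\|v\|^2\le2(1+\sigma)\,v^TDv. \tag{24}$$

Put $\xi=\sigma-\sigma'\le\sigma/4$, and let $h^*$ solve $(A-\xi D)h^*=e$, that is, $B_{\sigma'}^TDh^*=e$. Starting from $h=0$, repeat the following step until $Dh$ fits $\sigma'$: apply three cycles, from zero, to

$$Ax=e-(A-\xi D)h,$$

and add the result to $h$.

If $z=h^*-h$, the exact solution is $x=z-\xi u$, where $u=A^{-1}Dz$. By (24),

$$\|u\|^2=u^TDz\le(2/\sigma)\|u\|\,\|z\|.$$

Thus $\|z-x\|\le\|z\|/2$ and $\|x\|\le3\|z\|/2$. By Theorem 2, the step multiplies the root mean square error by at most $1/2+3/16<3/4$.

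By (23) and (24), $\|h^*\|$ is bounded by a fixed power of $nH$. So is the ratio of $\|B_{\sigma'}^TDz\|_\infty$ to $\|z\|$. By Markov's inequality, the probability that the stage lasts more than $t$ steps is at most $(nH)^{O(1)}(3/4)^t$. Its expected length is $O(\log(nH))$.

b) Apply cycles to the network (5), starting from $J=0$, until

$$\|T(J)-J\|_\infty\le(1-\alpha)\epsilon\|g\|_\infty.$$

This test implies the required accuracy, since $T$ is a sup-norm contraction of modulus $\alpha$. The initial sup-norm error is at most $H\|g\|_\infty$. By (23) and (24), the energy norm and the sup-norm differ by at most a fixed power of $nH$. Theorem 2 and Markov's inequality give the stated number of cycles, and (21) gives the operation count. Q.E.D.

The tests in this proof only decide when to stop. No aggregation step is ever rejected.

## VII. Extension to the Average Cost Problem

Let $P$ be irreducible on the states $0,\dots,n$, and suppose that its stationary distribution $\pi$ is given. The average cost is $\lambda=\pi^Tg$. The differential cost vector $h$, normalized by $h_0=0$, solves

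$$\sum_j\pi_ip_{ij}(h_i-h_j)=\pi_i(g_i-\lambda),\qquad i=1,\dots,n.$$

This is (6) for the network with $f_{ij}=\pi_ip_{ij}$, $i\ne j$. Theorem 2 applies without change. Each cycle takes $O(n^2)$ expected operations and at least halves the root mean square energy error of $h$, whatever the period or the mixing time of the chain.

## VIII. Conclusion

Given admissible weights, aggregation steps and block successive approximation steps evaluate any policy at a rate that does not depend on the chain or the discount factor. For a dense transition matrix, the expected work needed to halve the error is proportional to the work of reading the matrix. Computing the weights adds a polylogarithmic number of cycles.

As in [1], the groups change during the computation. Here they are drawn from the transition structure and not from the residual, so our results do not compare the residual rule of [1] with fixed groups. The estimates of Section III hold for any grouping, however, and may be useful for that question.

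The value of $q$ required by (19) is far too large for practical use, and we have not studied rounding errors or tested smaller parameters. Other open matters are a deterministic choice of groups with the same guarantees, and the best dependence of the cost on the density of $P$.
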